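# Periodic Coupling synchronizes Second-order Kuramoto Oscillators on any Connected Network from Most Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of attractively coupled phase oscillators can be trapped in stable states other than synchrony, however large their constant coupling strength is. We prove that for Kuramoto oscillators with equal inertia and damping, a time-dependent overall coupling strength overcomes this obstacle for most initial states. Fix a positive damping, a tolerance $\varepsilon>0$, and bounds on the number of nodes, the natural frequencies and the initial velocities. Then a single smooth, positive, periodic modulation gives every connected undirected graph within these bounds an exponentially stable state whose phases stay $\varepsilon$-close to synchrony. This state attracts all but a fraction $\varepsilon$ of the initial states prescribed at the start of a period. The modulation multiplies all links by the same factor and uses neither feedback nor knowledge of the graph. It is not small or sinusoidal, but for identical, sufficiently weakly damped oscillators it need only weaken the links. A graph with 36 nodes shows that the exceptional set cannot always have measure zero.

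## I. Introduction

Power grids, arrays of pendula and vehicles that must agree on a heading share a difficulty that linear consensus models do not have: their states are angles [1,2]. Attractive coupling makes consensus locally stable. On a ring of five or more nodes, however, the phases may also wind around the circle, and such twisted states can be stable too [3]. What matters is therefore the size of the basin of the synchronous state [3,4].

One response has been to restrict the topology. Identical first-order Kuramoto oscillators synchronize from almost every initial state on sufficiently dense graphs [5], with sharp minimum-degree ratio $0.6929\ldots$ [6]. Good expanders have no spurious stable states [7], while random cubic graphs typically do [8]. A second response is to change the agents. Reshaped coupling functions, random selection of neighbors and auxiliary variables each give almost global synchronization on general connected graphs [2]. On rings, switching the phase lag and the frequency heterogeneity can select among twisted states [9].

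A simpler intervention leaves the network and the agents unchanged and multiplies all links by one factor $f(t)$. Periodic coupling can improve the linear stability of synchrony among chaotic oscillators [10,11], and periodic perturbations are known to remove attractors in particular multistable systems [12]. For second-order agents, Baumann, Sokolov and Tyloo [13] found that periodic coupling can destroy consensus by parametric resonance of the Laplacian modes, including in the Kuramoto model with inertia. Their analysis concerns the neighborhood of consensus. It leaves open what a common modulation can do to the global dynamics.

Here we show that a suitable positive periodic modulation synchronizes any connected network of damped second-order Kuramoto oscillators from all but an arbitrarily small fraction of the initial states with bounded velocities (Theorem 1). The same signal serves any prescribed finite family of networks, for instance all connected graphs up to a given size. Inertia is essential: for identical first-order oscillators, a positive common factor only reparametrizes time. The result is an existence theorem, and we give no bounds on the amplitude or the period.

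The mechanism is that a rapidly rotating link responds only to the component of $f$ at its own rotation frequency. A chirped modulation can lock onto one link and spin up its two end nodes in opposite directions. Repeating this with different final speeds produces, with high probability, a maximal matching of spinning pairs. Every link then has a nonzero frequency, which serves as an address. A sum of tones assigns weights to these addresses in such a way that consensus is the only stable state of the reweighted network. The signal never needs to know which links were matched.

Capture by a chirp is the phase stability of accelerator physics, also known as autoresonance [14]. Selection by frequency is familiar from ensemble control [15], and ensembles of single rotors can be focused by kicks [16]. The closest general theorem we know is that of Kazandjian, Pozzoli and Sigalotti [17], who steer Liouville densities over a $D$-dimensional torus using $2D$ independent controls of both signs. In our problem there is one control, of one sign, in every dimension.

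Section II introduces the model, states the main theorem and constructs the signal for the undamped system. Section III proves the theorem, gives two variants, and shows that an exceptional set of positive measure can be unavoidable. Section IV concludes. A long-time estimate for the chirp is proved in the Appendix.

## II. Model and theory

A *network* is a connected undirected graph on $n\ge2$ nodes with positive edge weights $A_{ij}=A_{ji}$, where $A_{ij}=0$ for non-adjacent nodes. We study

$$\ddot\phi_i+d\,\dot\phi_i=\omega_i-f(t)\sum_j A_{ij}\sin(\phi_i-\phi_j).\tag{1}$$

The mean phase decouples, so we work modulo common rotations. The velocity $v=\dot\phi$ and the vector $\omega$ then lie in $V=\{z\in\mathbb R^n:\sum_i z_i=0\}$. The phase $\phi$ lies in the torus $M$, the quotient of $V$ by the orthogonal projection of $2\pi\mathbb Z^n$. We write $\mu$ for the uniform probability measure on $M$, $|\phi|$ for the distance to $0$, and $B_R=\{v\in V:|v|\le R\}$. *Consensus* is the state $(\phi,v)=(0,0)$.

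For an oriented edge $e=(i,j)$, let $b_e\in V$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere, and write $z_e=b_e\cdot z=z_i-z_j$. Thus $|b_e|^2=2$. For two different edges, $b_e\cdot b_{e'}$ is $\pm1$ if they share a node and $0$ otherwise. Let $E$ contain each edge once, with any orientation. Equation (1) becomes

$$\ddot\phi+d\dot\phi=\omega-f(t)\nabla U(\phi),\qquad U(\phi)=\sum_{e\in E}A_e(1-\cos\phi_e).$$

**Theorem 1.** *Let $\mathcal G$ be a finite family of networks, and let $d,R,\varepsilon>0$. There is a smooth periodic function $f>0$ such that the following holds for every $A\in\mathcal G$ and every $\omega\in B_R$.*

1. *Equation (1) has an exponentially stable periodic solution with $|\phi(t)|<\varepsilon$ for all $t$. For $\omega=0$ this solution is consensus.*
2. *Its basin at time $0$ contains $C_A\times B_R$, where $C_A\subset M$ is compact and $\mu(C_A)>1-\varepsilon$.*

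The main work concerns the undamped system

$$\ddot\phi=-u(t)\nabla U(\phi).\tag{2}$$

A *protocol* is a bounded, piecewise continuous function $u\ge0$ on a finite interval $[0,T]$. Protocols can be concatenated. Running $u$ *at scale $\lambda$* means using $\lambda^2u(\lambda t)$ on $[0,T/\lambda]$. This gives the same trajectories with all velocities multiplied by $\lambda$.

**Proposition 2 (focusing).** *For every finite family $\mathcal G$ of networks and every $\delta>0$, there is a protocol with the following property. For each $A\in\mathcal G$, the solution of (2) starting at $(\phi_0,0)$ satisfies $|\phi(T)|<\delta$ for a set of $\phi_0$ of $\mu$-measure greater than $1-\delta$.*

The rest of this section proves Proposition 2, with $\mathcal G$ fixed.

### A. Heating and averaging

An *ensemble* assigns to each $A\in\mathcal G$ a probability law on its phase space $M\times V$. In the initial ensemble, $\phi$ is uniform and $v=0$. Call an ensemble *reachable* if it is a weak limit of finite convex combinations of images of the initial ensemble under protocols. The protocols and the coefficients must be the same for all $A$.

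The reachable ensembles form a closed convex set. Every protocol maps this set into itself, because its flow is continuous. So does the *kick*

$$(\phi,v)\mapsto(\phi,\,v-a\nabla U(\phi)),\qquad a>0,$$

which is the limit of the protocols $u=a/T$ on $[0,T]$ as $T\to0$. The randomness introduced by convex combinations will be removed at the end of the proof.

Throughout, $\vartheta$ is uniform on $M$ and $\xi$ is a centered Gaussian vector in $V$ with covariance

$$\Sigma=\sum_{e\in E}A_e^2\,b_eb_e^{\mathsf T}.$$

They are independent of each other and of the past. Since the network is connected, $\Sigma$ is positive definite on $V$.

**Lemma 3 (heating).** *Suppose the ensemble of $(\phi,v)$ is reachable and $v$ has a density. Then the ensemble of $(\vartheta,v+\beta\xi)$ is reachable for every $\beta>0$.*

*Proof.* Apply $u=0$ for a time that is uniform in $[0,T]$, and let $T\to\infty$. For almost every $v$, the line $\phi+tv$ equidistributes in $M$. Hence $(\vartheta,v)$ is reachable.

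A kick now adds the independent vector $-a\nabla U(\vartheta)$ to $v$, and the new velocity again has a density. The added vector has mean zero and covariance $a^2\Sigma/2$, because the functions $\sin\vartheta_e$ are orthogonal. Repeat these two steps $k$ times with $a=\beta\sqrt{2/k}$, and randomize the phase once more. The central limit theorem gives the claim as $k\to\infty$. ∎

We call this operation *heating with amplitude $\beta$*. The next lemma is the usual averaging principle in a moving frame.

**Lemma 4 (averaging).** *Let $u_j$ be uniformly bounded protocols on $[0,T]$, and let $P^j\in V$. Suppose that for each edge, $u_j(t)e^{iP^j_e(t-T)}$ converges weakly in $L^2$ to a real function $w_e(t)$. In the coordinates $\tilde\phi=\phi-(t-T)P^j$, $\tilde v=v-P^j$, solutions of (2) with convergent initial data converge uniformly to the corresponding solution of*

$$\ddot{\tilde\phi}=-\sum_{e\in E}w_e(t)A_e\,b_e\sin\tilde\phi_e.\tag{3}$$

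*Proof.* We have $u_j\sin\phi_e=\operatorname{Im}\big(u_je^{iP_e^j(t-T)}e^{i\tilde\phi_e}\big)$. The accelerations are bounded, so every subsequence of $(\tilde\phi,\tilde v)$ has a uniformly convergent subsequence. Passing to the limit in the integral equation gives (3), whose solution is unique. ∎

Note that $\tilde\phi(T)=\phi(T)$, and that $\tilde\phi(0)$ is uniform if $\phi(0)$ is. We will start from $(\vartheta,P^j+q^j+\beta\xi)$ with $q^j\to0$. By Fatou's lemma, the probability that $(\tilde\phi,\tilde v)(T)$ lies in a given open set then has lower limit at least the corresponding probability for (3), started from $(\vartheta,\beta\xi)$.

### B. Launching a single link

Let $\alpha$ be half the smallest edge weight occurring in $\mathcal G$. The *chirp* is the nonnegative signal

$$u(t)=1+\cos\psi(t),\qquad \psi(t)=\psi_0+\rho t+\tfrac12\alpha t^2.\tag{4}$$

We first let it act only on the edges inside a set $S$ of nodes. Write $\vec E_S$ for these edges, taken with both orientations. The equation is

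$$\dot v=-\frac12\sum_{e\in\vec E_S}A_eb_e\,\big[\sin\phi_e+\sin(\phi_e-\psi)\big].\tag{5}$$

For a chosen oriented edge $*\in\vec E_S$, put $x=\phi_*-\psi$ and $y=\dot x$. Then

$$\dot y=-\alpha-A_*\sin x+F(t),\qquad F=\sum_l a_l\sin\chi_l.\tag{6}$$

The $a_l$ are constants. The angles $\chi_l$ are the $\phi_e$ and $\phi_e-\psi$ with $b_e\cdot b_*\ne0$, except for $x$ itself. All $\ddot\chi_l$ are bounded independently of $\rho$. Whenever every $|\dot\chi_l|\ge\Delta\ge1$, the variables

$$\hat x=x+\sum_l a_l\frac{\sin\chi_l}{\dot\chi_l^2},\qquad \hat y=y+\sum_l a_l\frac{\cos\chi_l}{\dot\chi_l}$$

differ from $(x,y)$ by $O(\Delta^{-1})$ and satisfy

$$\dot{\hat x}=\hat y+O(\Delta^{-2}),\qquad \dot{\hat y}=-\alpha-A_*\sin\hat x+O(\Delta^{-2}).\tag{7}$$

Without the error terms this is a tilted pendulum, with energy $h=y^2/2+\alpha x-A_*\cos x$. Since $0<\alpha<A_*$, it has a homoclinic loop around a center on the line $y=0$. Let $\mathcal T$ be the interior of that loop, with $x$ taken modulo $2\pi$. Apart from the countably many saddle energies, every pendulum orbit either lies in $\mathcal T$ or has $y\to-\infty$.

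**Lemma 5.** *Let $Z=0$, or let $Z=b_*/2$ and fix a compact set $\mathcal K\subset\mathcal T$. There is $K>0$, independent of $\rho$ and $\psi_0$, with the following property. Suppose that a solution of (5) satisfies, for all $e\in\vec E_S$,*

$$v_e(0)\le\rho-K\ \text{ if }Z_e\ne1,\qquad v_e(0)\ge K\ \text{ if }Z_e>0.\tag{8}$$

*If $Z\ne0$, suppose also that $(x(0),y(0))\in\mathcal K$. Then $v(t)/\dot\psi(t)\to Z$ as $t\to\infty$.*

The proof is in the Appendix. Call a solution of (5) a *miss* if $v/\dot\psi\to0$, a *launch* if $v/\dot\psi\to b_e/2$ for some $e\in\vec E_S$, and a *failure* otherwise. Launches will be rare, but failures can be made much rarer.

**Lemma 6.** *Let $0<\eta<1$. For all sufficiently large $\rho$, the following holds for every $A\in\mathcal G$ and every $S$ that contains an edge. The solution of (5) with $\psi_0=0$, started from $(\vartheta,\sqrt\rho\,\xi)$, satisfies*

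$$\Pr(\mathrm{launch})>0,\qquad \Pr(\mathrm{failure})\le\eta\Pr(\mathrm{launch}).$$

*Proof.* There are finitely many pairs $(A,S)$, so we fix one. Let $K_0$ be the constant of Lemma 5 for $Z=0$, and let $D_e$ be the event $v_e(0)>\rho-K_0$. Outside $\bigcup_{e\in\vec E_S}D_e$, the solution is a miss.

Put $\sigma_e=b_e\cdot\Sigma b_e$. Then $\log\Pr(D_e)\sim-\rho/(2\sigma_e)$. The edges of $\vec E_S$ that maximize $\sigma_e$ all have the same $\Pr(D_e)$, and the other edges are negligible in comparison. It therefore suffices to prove, for each maximizing edge $*=(i,j)$, that

$$\Pr(\mathrm{failure}\mid D_*)\to0,\qquad \liminf_{\rho\to\infty}\Pr(\mathrm{launch}\mid D_*)>0.\tag{9}$$

Set $z=\Sigma b_*/\sigma_*$, so that $z_*=1$. We claim that for $e\in\vec E_S$,

$$z_e<1\ \text{ if }e\ne *,\qquad z_e>0\ \text{ if }b_e\cdot b_*>0.\tag{10}$$

The first inequality follows from $\sigma_e\le\sigma_*$ and the Cauchy–Schwarz inequality for $\Sigma$, including its equality case. For the second, take $e=(i,k)$ with $k\neq j$; the case $e=(k,j)$ is symmetric. If $k$ and $j$ are adjacent, then $(k,j)\in\vec E_S$ and $z_e=1-z_{(k,j)}>0$. Otherwise, every edge that meets both $e$ and $*$ contains $i$, and so

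$$\sigma_*z_e=\sum_{e'\in E}A_{e'}^2\,(b_{e'}\cdot b_e)(b_{e'}\cdot b_*)>0.$$

Now write

$$v(0)=(\rho+y_0)z+\sqrt\rho\,\zeta,\qquad y_0=v_*(0)-\rho,\qquad \zeta=\xi-\xi_*z.$$

Given $D_*$, the variables $\vartheta$, $\zeta$ and $y_0$ are independent, and only the law of $y_0$ depends on $\rho$. Its density on $(-K_0,\infty)$ is proportional to $\exp[-y/\sigma_*-y^2/(2\rho\sigma_*)]$, and it converges in $L^1$ to an exponential density.

Fix $(\vartheta,\zeta,y_0)$ and let $\rho\to\infty$. By (10), the inequalities (8) for $Z=b_*/2$ hold with a margin proportional to $\rho$. Outside a null set there are two cases.

*Case 1: $(\vartheta_*,y_0)\in\mathcal T$.* Lemma 5 gives a launch for all large $\rho$. This case has positive limiting probability.

*Case 2: the pendulum orbit from $(\vartheta_*,y_0)$ has $y(t_0)<-K_0-1$ at some time $t_0\ge0$.* On $[0,t_0]$ the velocity $v$ changes by $O(1)$, so (7) holds with $\Delta$ proportional to $\rho$. Thus $(x,y)$ converges to the pendulum orbit on this interval. For large $\rho$, every $e\in\vec E_S$ then satisfies $v_e(t_0)\le\dot\psi(t_0)-K_0$. Lemma 5 with $Z=0$, applied from time $t_0$, gives a miss.

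Dominated convergence now proves (9). ∎

We next let the chirp act on all edges, as it must, and stop it at a finite time.

**Lemma 7 (one round).** *Fix $\eta$ and $\rho$ as in Lemma 6. There is $p_0>0$ such that for every $0<\gamma<1/3$ there are $T>0$ and $N\ge1$ with the following property.*

*Let $A\in\mathcal G$, let $S$ be a set of nodes, and let $q\in B_{1/N}$. Let $P\in V$ satisfy $P_e=0$ on the edges inside $S$ and $|P_e|\ge N$ on all other edges. Solve (2) with the chirp (4), $\psi_0=0$, from $(\vartheta,P+q+\sqrt\rho\,\xi)$. Call the outcome a miss or a launch if*

$$\left|\frac{v(T)-P}{\rho+\alpha T}-Z\right|<\gamma\tag{11}$$

*holds with $Z=0$ or with $Z=b_e/2$ for some $e\in\vec E_S$, respectively. Call it a failure otherwise. Then*

$$\Pr(\mathrm{failure})\le\eta\Pr(\mathrm{launch})+\gamma,$$

*and $\Pr(\mathrm{launch})\ge p_0$ whenever $S$ contains an edge.*

*Proof.* Let $2p_0$ be the smallest launch probability in Lemma 6, and put $\epsilon'=\min(p_0,\gamma/3)$. The possible vectors $Z$ are at least $1/\sqrt2$ apart, so (11) defines disjoint open events.

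Consider first (5), with $P=q=0$. If $S$ contains no edge, every solution is a miss. For all $S$ and sufficiently large $T$, the probabilities of a miss and of a launch in the sense of (11) are at least their infinite-time values minus $\epsilon'/2$. Fix such a $T$.

As $N\to\infty$, Lemma 4 applies with $w_e=u$ inside $S$ and, by the Riemann–Lebesgue lemma, $w_e=0$ elsewhere. The limit system is (5). So for large $N$, each of the two probabilities loses at most a further $\epsilon'/2$. Lemma 6 then gives $\Pr(\mathrm{failure})\le\eta\Pr(\mathrm{launch})+3\epsilon'$, as well as the lower bound $p_0$. ∎

### C. Locking the network

A *record* of length $m$ is a list $Z^1,\dots,Z^m$ in which each $Z^k$ is either $0$ or $b_{e_k}/2$, and the oriented edges $e_k$ have no nodes in common. The record is *complete* if these edges form a maximal matching, meaning that every edge meets one of them.

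**Lemma 8 (locking).** *Given $m$ and $\delta,\eta>0$, there is $N\ge1$ with the following property. Suppose that $\Omega_m\ge N$ and $\Omega_k\ge10\,\Omega_{k+1}$ for $k<m$. Then there is one protocol such that, for every $A\in\mathcal G$, every complete record and every $q\in B_{1/N}$, the solution started from*

$$\Big(\vartheta,\ \sum_k\Omega_kZ^k+q+\xi\Big)$$

*ends with $|\phi|<\delta$ with probability greater than $1-\eta$.*

*Proof.* The *address* of an edge is $c(e)=(Z^1_e,\dots,Z^m_e)\in\{0,\pm\frac12,\pm1\}^m$. It is nonzero because the record is complete. For a nonzero vector $c$ in this set, let $c_k$ be its first nonzero entry. Define the *level* $\ell(c)$ to be $2k-1$ if $|c_k|=1$, and $2k$ if $|c_k|=\frac12$. Write $\ell(e)=\ell(c(e))$ and $\Omega=(\Omega_1,\dots,\Omega_m)$. With $\kappa>0$ and $T<1$ to be chosen, we use

$$u(t)=\frac1{(1-t)^2}\sum_{c\ne0}\kappa^{\ell(c)}\Big[1+\cos\big((c\cdot\Omega)(t-T)\big)\Big],\qquad 0\le t\le T.\tag{12}$$

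*Step 1: the averaged system.* For $P=\sum_k\Omega_kZ^k$ we have $P_e=c(e)\cdot\Omega$. Distinct vectors $c,c'$ satisfy

$$|(c-c')\cdot\Omega|\ge\big(\tfrac12-\tfrac29\big)\Omega_m.$$

As $N\to\infty$, only the two tones $c=\pm c(e)$ therefore act on $e$. Lemma 4 applies with $w_e=\kappa^{\ell(e)}(1-t)^{-2}$. The substitution $t=1-e^{-s}$ turns (3), with the tildes dropped, into

$$\phi''+\phi'=-\nabla U_\kappa(\phi),\qquad U_\kappa=\sum_{e\in E}\kappa^{\ell(e)}A_e(1-\cos\phi_e).\tag{13}$$

*Step 2: for small $\kappa$, the only critical point of $U_\kappa$ with positive semidefinite Hessian is $0$.* Let $\phi$ be such a point. We show by induction on $\ell$ that $\phi_e=O(\kappa)$ modulo $2\pi$ on all edges of level $\ell$.

Call the connected components formed by the edges of lower level *clusters*, counting isolated nodes as clusters. By the induction hypothesis, phases within a cluster agree up to $O(\kappa)$. All edges of level $\ell$ meet one common cluster $Y_0$. Indeed, level $2k-1$ contains at most the edge $e_k$. Every edge of level $2k$ meets $e_k$, whose ends by then lie in one cluster.

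Edges with both ends in $Y_0$ need no argument. Let $Y\ne Y_0$ be a cluster met by an edge of level $\ell$. All edges leaving $Y$ have level at least $\ell$. Those of level exactly $\ell$ end in $Y_0$, so their phase differences, oriented out of $Y$, equal a common angle $\chi$ up to $O(\kappa)$. Let $a\ge\min_eA_e$ be the sum of their weights $A_e$. Take the first and second derivatives of $U_\kappa$ under a rigid rotation of $Y$, and divide by $\kappa^\ell$. This gives

$$a\sin\chi+O(\kappa)=0,\qquad a\cos\chi+O(\kappa)\ge0.$$

Hence $\chi=O(\kappa)$ modulo $2\pi$, which completes the induction.

Since the network is connected, $\phi$ has a representative in $V$ of size $O(\kappa)$. For this representative,

$$0=\phi\cdot\nabla U_\kappa=\sum_e\kappa^{\ell(e)}A_e\,\phi_e\sin\phi_e,$$

which forces $\phi=0$. There are finitely many networks and records, so one $\kappa$ serves them all.

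*Step 3: almost every solution of (13) tends to consensus.* Every solution converges to an equilibrium, by the argument of Haraux and Jendoubi [18], which we recall for the torus. Put $g=|\phi'|+|\nabla U_\kappa|$. For small $b>0$, the function

$$H=\tfrac12|\phi'|^2+U_\kappa+b\,\phi'\cdot\nabla U_\kappa$$

is bounded below and satisfies $H'\le-g^2/C$. Thus $H$ decreases to a limit $H_\infty$, and $g\to0$ because $g$ is Lipschitz in $s$. The Łojasiewicz inequality for the analytic function $U_\kappa$ gives $(H-H_\infty)^{1-\theta}\le Cg$ for large $s$ and some $\theta\in(0,\frac12]$. Differentiating $(H-H_\infty)^\theta$ shows that $g$ is integrable, so $\phi$ converges.

By Step 2, the linearization at every equilibrium other than consensus has a positive eigenvalue. By the center-stable manifold theorem [19, Thm. III.7], each such equilibrium has a neighborhood in which all points whose forward orbits stay there lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such equilibria, as in [20]. The time-one map is a diffeomorphism, so the solutions converging to these equilibria form a null set.

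*Step 4.* The law of $(\vartheta,\xi)$ has a density. We can therefore choose $T<1$ such that, for every network and complete record, the averaged system has $|\tilde\phi(T)|<\delta$ with probability greater than $1-\eta/2$. Now choose $N$ by Lemma 4, and recall that $\tilde\phi(T)=\phi(T)$. ∎

### D. Proof of Proposition 2

Let $n$ be the largest number of nodes in $\mathcal G$. Choose $0<\eta<1$ with $\eta(n/2+3)<\delta/|\mathcal G|$. Take $\rho$ and $p_0$ from Lemmas 6 and 7, and choose an integer $m\ge n/(2p_0\eta)$. Let $N_{m+1}$ be the constant of Lemma 8, and set $\lambda_{m+1}=1$ and $\Omega_{m+1}=0$.

The remaining parameters are chosen backwards. For $k=m,\dots,1$, put

$$\Omega_k=10\max(\Omega_{k+1},\,N_{k+1}\lambda_{k+1}),\qquad \gamma_k=\min\Big(\frac\eta m,\ \frac{\lambda_{k+1}}{N_{k+1}\Omega_k}\Big).$$

Then take $T_k$ and $N_k$ from Lemma 7 with $\gamma=\gamma_k$, and set $\lambda_k=\Omega_k/(\rho+\alpha T_k)$.

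Apply the following operations to the initial ensemble.

1. Give a kick so small that $|v|\le\lambda_1/N_1$.
2. For $k=1,\dots,m$, perform *round $k$*: heat with amplitude $\lambda_k\sqrt\rho$, then run the chirp of length $T_k$ at scale $\lambda_k$.
3. Heat with amplitude $1$, then apply (12).

After the first kick, $v$ has a density. This is because the analytic function $\det\nabla^2U$, computed on $V$, is nonzero at $0$ and hence almost everywhere. After each heating the whole state has a density, and protocols preserve this property. By Lemma 3, the final ensemble is reachable.

We claim that if rounds $1,\dots,k$ contain no failure, then their outcomes form a record and

$$\Big|v-\sum_{j\le k}\Omega_jZ^j\Big|\le\frac{\lambda_{k+1}}{N_{k+1}}.\tag{14}$$

This holds for $k=0$. Assume it for some $k<m$, and let $S$ be the set of nodes not yet matched. The frequency $\sum_{j\le k}\Omega_jZ^j_e$ vanishes on the edges inside $S$. On every other edge, its absolute value is at least $(\frac12-\frac19)\Omega_k\ge N_{k+1}\lambda_{k+1}$. After dividing velocities by $\lambda_{k+1}$, Lemma 7 therefore applies to round $k+1$, conditionally on the past. A launched edge lies inside $S$, so it extends the record. Finally, (11) bounds the new error by $\gamma_{k+1}\Omega_{k+1}\le\lambda_{k+2}/N_{k+2}$. This proves the claim.

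Let $L_k$ be the event that round $k$ is a launch and no earlier round has failed. A matching has at most $n/2$ edges, so $\sum_k\Pr(L_k)\le n/2$. By Lemma 7, the probability of some failure is at most

$$\sum_k\big(\eta\Pr(L_k)+\gamma_k\big)\le\eta\,(n/2+1).$$

Let $p_1$ be the probability that no round fails but the final record is incomplete. On this event, $S$ contains an edge before every round. Hence $\Pr(L_k)\ge p_0p_1$ for every $k$, which gives $p_1\le n/(2p_0m)\le\eta$.

In all remaining cases, (14) allows us to apply Lemma 8. The final ensemble therefore satisfies

$$\sum_{A\in\mathcal G}\Pr\nolimits_A(|\phi|\ge\delta)\le|\mathcal G|\,\eta\,(n/2+3)<\delta.$$

The left side is an affine, weakly upper semicontinuous function of the ensemble. It is thus below $\delta$ for some finite convex combination of protocol images, and so for at least one deterministic protocol. ∎

## III. Results for damped networks

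At a large scale, the focusing protocol is too fast for damping and natural frequencies to matter. A strong constant coupling then holds the focused phases in place.

**Lemma 9 (burst and hold).** *Let $\mathcal G$ be a finite family of networks and let $R,\varepsilon>0$. There are compact sets $C_A$ with $\mu(C_A)>1-\varepsilon$, a closed ball $\mathcal B$ around consensus, and a protocol of duration less than $\varepsilon$, with the following property. Let $f$ consist of this protocol, the burst, followed by any sufficiently large constant $\Gamma$. For all $A\in\mathcal G$, $0\le d\le R$ and $\omega\in B_R$, solutions of (1) starting in $C_A\times B_R$ satisfy $|\phi|<\varepsilon$ after the burst. Solutions starting in $\mathcal B$ satisfy this bound at all times.*

*Proof.* Choose $r<\varepsilon$ such that, for every $A$, the ball $|\phi|\le r$ is embedded in $M$ and $\nabla^2U$ is positive definite on it. Choose $\delta<r$ with

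$$\max_{|\phi|\le\delta}U<\min_{|\phi|=r}U.$$

Take $u$ from Proposition 2. The set of initial phases that it focuses is open, so it contains a compact set $C_A$ with $\mu(C_A)>1-\varepsilon$.

Run $u$ at scale $\lambda$. In the rescaled time, (1) is (2) with added damping $d/\lambda$ and force $\omega/\lambda^2$, and the initial speed is at most $R/\lambda$. For large $\lambda$ and small $\mathcal B$, continuous dependence shows that the burst maps $\mathcal B\cup(C_A\times B_R)$ into a compact set

$$\mathcal D=\{|\phi|\le\delta,\ |v|\le R'\}.$$

It also shows that solutions from $\mathcal B$ keep $|\phi|<\delta$ during the burst. Both statements are uniform in $d$ and $\omega$.

For $f=\Gamma$, the energy $\frac12|v|^2+\Gamma U-\omega\cdot\phi$ does not increase while $|\phi|\le r$. For large $\Gamma$, its maximum on $\mathcal D$ is below its minimum on $\{|\phi|=r\}$. The solutions therefore stay in $|\phi|<r$. ∎

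### Periodic coupling

*Proof of Theorem 1.* We may assume $R\ge d$, and we apply Lemma 9. The potential $\Gamma U-\omega\cdot\phi$ is strongly convex on $|\phi|\le r$. Since $d>0$, all solutions from $\mathcal D$ converge during the hold to its unique minimum. This equilibrium is a hyperbolic sink at distance $O(R/\Gamma)$ from consensus. Choose $\Gamma$ so that it lies in $\frac18\mathcal B$.

By compactness, the convergence is uniform on $\mathcal D$ and in $\omega$, and the derivative of the flow tends uniformly to zero. For a sufficiently long hold, the map $\Phi$ given by the burst followed by the hold thus satisfies

$$\Phi\big(\mathcal B\cup(C_A\times B_R)\big)\subset\tfrac14\mathcal B,\qquad \|D\Phi\|\le\tfrac14\ \text{ on }\mathcal B.\tag{15}$$

Repeat this signal periodically, mollify it, and add a small positive constant. The change is arbitrarily small in $L^1$ over one period. By Gronwall's inequality, the flow and its derivative change arbitrarily little on compact sets. The new period map is therefore a contraction of $\mathcal B$ and sends $C_A\times B_R$ into $\mathcal B$. The bound $|\phi|<\varepsilon$ for solutions from $\mathcal B$ also persists. The fixed point of the contraction gives the required periodic solution. For $\omega=0$ it is consensus, by uniqueness. ∎

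### Weak damping

For identical, weakly damped oscillators, it is enough to weaken the links. Most starting times then work as well.

**Corollary 10.** *Let $\omega=0$, let $\mathcal G$ be a finite family of networks, and let $R,\varepsilon>0$. There is $d_0>0$ such that for each $0<d\le d_0$, some smooth periodic $f$ with $0<f\le1$ has the following property on every $A\in\mathcal G$. Consensus is exponentially stable, and for all starting times outside a fraction $\varepsilon$ of the period, it attracts more than a fraction $1-\varepsilon$ of $M\times B_R$.*

*Proof.* Measure time in units of $1/d$. The damping becomes $1$, the initial speed is at most $R/d$, and the constraint becomes $f\le d^{-2}$. Take the burst and hold that satisfy (15) for damping $1$ and speed bound $1$. If their maximum is $f_{\max}$, put $d_0=(1+f_{\max})^{-1/2}$.

Before each burst, insert a pause with $f=0$. Over a time $t$, the pause acts as

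$$(\phi,v)\mapsto\big(\phi+(1-e^{-t})v,\ e^{-t}v\big).$$

This map has Lipschitz constant at most $2$ for every $t$. The period map therefore sends $\frac12\mathcal B$ into $\frac14\mathcal B$, with derivative of norm at most $\frac12$.

Start during the pause, at least a time $\log(R/d)$ before its end. The state then reaches the burst with $|v|\le1$. For each initial velocity the pause is a translation of $M$, so a fraction $\mu(C_A)$ of the states arrives in $C_A\times B_1$. For a long pause, these starting times fill all but a fraction $\varepsilon$ of the period. Smooth the signal as before. ∎

### One signal for all graphs

If the signal may be aperiodic and unbounded, it can be made independent of the size of the graph and of all parameters.

**Theorem 11.** *There is a smooth function $f>0$ on $[0,\infty)$ such that, for every connected unweighted graph, every $d\ge0$, every $\omega$ and almost every initial state,*

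$$|\phi(t)|\to0\quad\text{as }t\to\infty,\qquad t\notin\bigcup_{k\ge1}[k,k+2^{-k}].$$

The excluded times have total length one. No claim is made about the velocities.

*Proof.* Set $f=1$ on $[0,1]$, and suppose that $f$ has been defined on $[0,k]$. Consider all connected graphs with at most $k+1$ nodes, with $d\le k$ and $|\omega|\le k$. The flow from time $0$ to time $k$ maps $M\times B_k$ into $M\times B_{R_k}$ for some common $R_k\ge k$. It multiplies volumes by $e^{-(n-1)dk}\ge e^{-k^3}$.

Apply Lemma 9 to this family, with $R=R_k$ and a sufficiently small $\varepsilon\le2^{-k}$. Use the resulting burst and hold on $[k,k+1]$. By the volume bound, the initial states in $M\times B_k$ with $\phi(k)\notin C_A$ have volume at most $2^{-k}$. All other initial states in $M\times B_k$ satisfy $|\phi|<2^{-k}$ on $[k+2^{-k},k+1]$.

By compactness, this remains true if the new piece is replaced by a smooth positive function that is close to it in $L^1$ and equals $1$ near both ends. Any given graph, parameters and velocity bound are covered for all large $k$. The Borel–Cantelli lemma finishes the proof. ∎

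### A network with a persistent twisted state

The mode decomposition of Ref. [13] shows that the basin in Theorem 1 cannot always have full measure.

**Proposition 12.** *There is a connected unweighted graph on 36 nodes with a twisted equilibrium that has the following property. For $\omega=0$, any $d$ and any continuous periodic $f$, exponential stability of consensus implies exponential stability of the twisted state.*

*Proof.* Take the nodes $(a,b,c)\in\mathbb Z_6\times\{1,2\}\times\{1,2,3\}$. Join $(a,b,c)$ to $(a\pm1,b',c)$ for both values of $b'$, and to $(a,b,c\pm1)$ where that node exists. The state $\phi_{(a,b,c)}=\pi a/3$ is an equilibrium for every $f$.

The Laplacian is $L_1\otimes I+I\otimes L_2$. The doubled hexagon $L_1$ has eigenvalues $\{0,2,4,6,8\}$, and the three-node path $L_2$ has eigenvalues $\{0,1,3\}$. In both cases $0$ is simple. Since $\cos(\pi/3)=\frac12$, the Hessian of $U$ at the twisted state is $\frac12L_1\otimes I+I\otimes L_2$. On $V$, the Hessian eigenvalues are therefore

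$$\{1,2,\dots,9,11\}\ \text{ at consensus},\qquad \{1,2,\dots,7\}\ \text{ at the twisted state}.$$

At either equilibrium, the linearization splits into the equations $\ddot x+d\dot x+\nu f(t)x=0$, one for each eigenvalue $\nu$. Every Floquet multiplier of the twisted state is thus also a multiplier of consensus. If all multipliers of consensus lie inside the unit circle, so do those of the twisted state, which then attracts an open set. ∎

## IV. Summary and Conclusions

A common modulation of the coupling can destabilize second-order consensus [13]. We have shown that it can also make a nearly in-phase state attract most initial states with bounded velocities, on any connected network of Kuramoto oscillators with equal inertia and equal positive damping. One positive periodic signal does this for any finite family of networks. It works because inertia lets links acquire different rotation frequencies, after which a signal shared by all links can give them different effective weights.

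Proposition 12 marks a limit of periodic coupling. On the 36-node graph, no periodic signal can destabilize the twisted state while keeping consensus exponentially stable. Theorem 1 nevertheless makes the share of initial states attracted by that twisted state as small as desired. The effect therefore cannot be explained by linear parametric resonance alone.

The signals constructed here use many widely separated scales, and their cost as a function of $n$ and $\varepsilon$ remains open. At fixed damping they cannot in general be close to a given constant, because an exponentially stable twisted state keeps a fixed neighborhood in its basin under sufficiently small modulations. We do not know whether an arbitrarily small modulation depth suffices once the damping is weak enough.

## Appendix: Proof of Lemma 5

We may assume that $\vec E_S$ is nonempty. Constants below depend only on the network, $\alpha$ and $\mathcal K$. In particular, $|\dot v|\le C$. Put $\Delta(t)=K/2+\alpha t/4$, and let $\tau\in(0,\infty]$ be the first time at which

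$$\max_{e\in\vec E_S}|v_e(t)-v_e(0)-\alpha tZ_e|=\Delta(t).$$

Since $Z_e\in\{0,\pm\frac12,\pm1\}$, the assumptions (8) give, up to time $\tau$,

$$\dot\psi-v_e\ge\Delta(t)\ \text{ if }Z_e\ne1,\qquad |v_e|\ge\Delta(t)\ \text{ if }Z_e\ne0.\tag{A1}$$

*Step 1: a captured link stays captured up to time $\tau$.* Let $Z=b_*/2$. By (A1), every angle $\chi_l$ in (6) satisfies $|\dot\chi_l|\ge\Delta(t)$, so (7) applies. The point $(\hat x,\hat y)$ starts within $O(1/K)$ of $\mathcal K$. As long as it stays in the bounded set $\mathcal T$, its energy $h$ changes by at most

$$C\int_0^\infty\Delta(t)^{-2}\,dt=O(1/K).$$

On $\mathcal K$, the energy is below its value on $\partial\mathcal T$ by a fixed amount. For large $K$, the point therefore cannot leave $\mathcal T$. Hence

$$|v_*-\dot\psi|\le C\quad\text{up to time }\tau.\tag{A2}$$

*Step 2: there is no other drift.* Consider any sequence of solutions satisfying the hypotheses, possibly with different $K$, $\rho$ and $\psi_0$, where $K$ is large enough for Step 1. Let $t_j\to\infty$ be finite times not exceeding their respective $\tau$. We claim that

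$$Q^j(s)=\frac{v^j(t_js)-v^j(0)}{t_j}-\alpha sZ\ \longrightarrow\ 0\quad\text{uniformly on }[0,1].\tag{A3}$$

The $Q^j$ are uniformly Lipschitz. Starting from any subsequence, we can pass to a further one along which:

- $Q^j\to Q$ uniformly;
- $v_e^j(0)/t_j\to l_e\in[-\infty,\infty]$;
- every sine in (5), evaluated at time $t_js$, converges weak-* in $L^\infty(0,1)$.

Let $m_e$ be the limit of $\sin\phi_e^j(t_js)$.

Suppose that angles $\chi^j$ satisfy $|\ddot\chi^j|\le C$, and that $|\dot\chi^j(t_js)|\ge J_j\to\infty$ for $s$ in an interval $I\subset[0,1]$. Integration by parts gives

$$\Big|\int_I\sin\chi^j(t_js)\,ds\Big|\le\frac{2}{t_jJ_j}+\frac{C}{J_j^2}\to0.\tag{A4}$$

Since $\Delta(t_js)\to\infty$ for $s>0$, (A1) and (A4) show that the limit of $\sin(\phi_e-\psi)$ vanishes unless $Z_e=1$, and that $m_e=0$ unless $Z_e=0$. Consequently

$$Q'=-\frac12\sum_{e:\,Z_e=0}A_e\,m_e\,b_e+m_0Z\tag{A5}$$

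for some bounded scalar function $m_0$.

If $Z_e=0$, then $v_e^j(t_js)/t_j\to l_e+Q_e(s)$. On the open set where this limit is nonzero, (A4) gives $m_e=0$ almost everywhere. The complement is a level set of $Q_e$, or is empty, so $Q_e'=0$ almost everywhere on it. In both cases $m_eQ_e'=0$.

Moreover $Z\cdot Q\equiv0$. This is trivial for $Z=0$ and follows from (A2) otherwise. Taking the scalar product of (A5) with $Q'$ now gives $|Q'|^2=0$ almost everywhere. Since $Q(0)=0$, this proves (A3).

*Step 3: conclusion.* Suppose there were solutions with $K_j\to\infty$ and finite exit times $\tau_j$. The bound $|\dot v|\le C$ forces $\tau_j\to\infty$. With $t_j=\tau_j$, the definition of $\tau_j$ gives $\max_e|Q^j_e(1)|\ge\alpha/4$, which contradicts (A3).

So for sufficiently large $K$, every solution satisfying the hypotheses has $\tau=\infty$. Apply (A3) to one such solution and an arbitrary sequence $t_j\to\infty$. This gives $v(t)/t\to\alpha Z$, and hence $v(t)/\dot\psi(t)\to Z$. ∎
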